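\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\Dep}{\mathsf{Dep}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\CInd}{\mathsf{CInd}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Exc}{\mathsf{Exc}}
\newcommand{\An}{\mathsf{An}}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\gSum}{\mathrm{Sum}}
\newcommand{\gQuad}{\mathrm{Quad}}
\newcommand{\an}{\mathrel{\Upsilon}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{Dependency atoms over finitely many values -- the implication problems classified}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dependency atoms over finitely many values}
\institute{}
\maketitle

\begin{abstract}
We determine the complexity of the implication problem for every combination of dependence, independence, conditional independence, inclusion, exclusion and anonymity atoms of unbounded arity, when the variables range over a fixed number $d\geq 2$ of values. Each of the 63 combinations is in P or is complete for coNP, EXPTIME or coNEXPTIME. The bound on the values leaves implication unchanged exactly in the cases that we place in P. Implication of anonymity atoms, which is easy over three values, is EXPTIME-complete over two. With independence atoms added, it is in P over three or more values and coNEXPTIME-complete over two. For dependence atoms combined with either independence or anonymity atoms, it is coNEXPTIME-complete for every $d$. We also address two questions of H\"aggblom about the Boolean setting: exclusion atoms with repetitions have a finite axiomatization, whereas anonymity atoms have no $k$-ary one.
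\end{abstract}

\section{Introduction}

The implication problem asks whether every table that satisfies some given dependencies also satisfies a further one. Its classical theory assumes an unlimited supply of values. In propositional team logics there are only two values, and attributes in databases often have small domains as well. In this work, we determine how a fixed finite domain affects the implication problem for all combinations of the six standard atoms of team semantics: dependence \cite{vaananen2007}, independence and conditional independence \cite{GV13}, inclusion and exclusion \cite{galliani}, and anonymity \cite{vaananen2022}.

With unlimited values, much is known. Dependence atoms \cite{armstrong} and independence atoms \cite{GPP} have finite axiomatizations and polynomial-time algorithms. Implication of inclusion atoms is PSPACE-complete \cite{CFP}, also together with independence atoms \cite{HKL}. It is undecidable for inclusion with dependence \cite{CV85,mitchell} and for conditional independence \cite{herrmann}. Anonymity atoms, called afunctional dependencies in database theory \cite{PDGV}, hardly interact at all: by \cite{vaananen2022}, every consequence of a set of them follows from a single member.

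Our starting point is the paper \cite{haggblom2025} by H\"aggblom, which asks what remains of this theory in the Boolean setting. It notes that two values suffice for dependence and for independence, that exclusion and anonymity gain new entailments, and leaves the Boolean axiomatization of the last two open. To see how new entailments arise, consider a questionnaire with two questions $p$ and $q$. Suppose that not everyone gave the same answer to $q$, and that nobody's answer to $q$ reveals their answer to $p$.
\begin{description}
\item[With two possible answers:] All four combinations of answers must occur. Hence nobody's answer to $p$ reveals their answer to $q$.
\item[With three possible answers:] The combinations for $pq$ may be $00$, $10$, $11$ and $21$. Now the answer $0$ to $p$ does reveal the answer to $q$.
\end{description}

We show that this small effect is enough to encode exponential-time computation. More generally, we classify the implication problem for every set of kinds of atoms and every fixed number $d\geq2$ of values (\Cref{main}). \Cref{summary} gives the result for one or two kinds other than conditional independence. All remaining combinations are coNEXPTIME-complete. The bound on the values leaves implication unchanged exactly for the entries marked P. The lower bounds use atoms of unbounded arity, but no constants and no repeated variables within a side of an atom.

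\begin{table}[ht]
\centering
\caption{Implication over $d$ values. Entries other than P are completeness results, and EXP abbreviates EXPTIME. A split entry refers to $d=2$ and $d\geq3$, in this order.}\label{summary}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccccc}
\toprule
 & Dep. & Indep. & Anonymity & Inclusion & Exclusion\\
\midrule
Dependence & P & coNEXP & coNEXP & coNEXP & coNP\\
Independence & & P & coNEXP / P & coNEXP & coNEXP\\
Anonymity & & & EXP / P & EXP & coNEXP\\
Inclusion & & & & EXP & coNEXP\\
Exclusion & & & & & coNP\\
\bottomrule
\end{tabular}
\end{table}

The two questions left open in \cite{haggblom2025} have opposite answers. Boolean exclusion atoms with repetitions are axiomatized by five rules with at most three assumptions each. For Boolean anonymity atoms we give a complete calculus on sets of variables, and prove that no complete system of rules between atoms has a bound on the number of assumptions.

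The classification also requires a correction to \cite{haggblom2025}, where the usual rules for inclusion atoms are stated to be complete in the Boolean setting. Two of any three Boolean values are equal, so the atoms
\[
x_2x_1x_3\subseteq y_1y_2y_3,\qquad x_3x_2x_1\subseteq y_1y_2y_3,\qquad x_1x_3x_2\subseteq y_1y_2y_3
\]
entail $x_1x_2x_3\subseteq y_1y_2y_3$ over two values. They do not over three, so the usual rules cannot derive this entailment. Moreover, by \Cref{inc hard}, the PSPACE bound given there for atoms with Boolean constants fails for semantic implication unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$. Our proofs use no results from \cite{haggblom2025}.

Several earlier lower bounds concern bounded domains. Implication of functional and typed acyclic inclusion dependencies over bounded domains is PSPACE-hard \cite{CK84}, and implication of conditional inclusion dependencies with finite-domain attributes is EXPTIME-complete \cite{BFM}. Exponential-time completeness results for propositional team logics \cite{hannula,HKMV} make use of connectives or quantifiers. The closest result is by Makowski \cite{makowski}, who builds on a construction of Li to show that implication of \emph{probabilistic} conditional independence over binary variables is coNEXPTIME-hard. Our hardest cases have no connectives, constants or probabilities, and their atoms cannot even compare the values of two different variables.

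The paper is organized as follows. \Cref{sec prel} contains the definitions, the general upper bounds and the problems we reduce from, and \Cref{sec easy} the tractable cases. We treat Boolean anonymity in \Cref{sec an}, dependence with anonymity or independence in \Cref{sec dep}, and exclusion and inclusion in \Cref{sec exc}. We assemble the classification in \Cref{sec main} and conclude in \Cref{sec conc}.

\section{Preliminaries}\label{sec prel}

A team $T$ is a set of assignments $s:\mathcal V\longrightarrow M$, also called rows, where $\mathcal V$ is a finite set of variables. It is a team \emph{over $d$ values} if $M=M_d:=\{0,\dots,d-1\}$, and \emph{Boolean} if $d=2$. For a sequence $x=x_1\dots x_n$ of variables, let $T[x]:=\{s(x)\mid s\in T\}$ and $x_{<i}:=x_1\dots x_{i-1}$. The empty sequence is $\epsilon$. We say that $x$ is \emph{full} in $T$ if $T[x]=\{0,1\}^n$. For a set $Z$, we write $Z+i$ for $Z\cup\{i\}$ and $Z-i$ for $Z\setminus\{i\}$.

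We recall the six kinds of atoms.
\begin{description}
\item[$\Dep$:] $T\models x\to y$ if $s(x)=s'(x)$ implies $s(y)=s'(y)$ for all $s,s'\in T$.
\item[$\Ind$:] $T\models x\perp y$ if for all $s,s'\in T$ there is $s''\in T$ with $s''(x)=s(x)$ and $s''(y)=s'(y)$.
\item[$\CInd$:] $T\models x\perp_z y$ if $\{s\in T\mid s(z)=a\}\models x\perp y$ for every $a\in T[z]$.
\item[$\Inc$:] $T\models x\subseteq y$ if for all $s\in T$ there is $s'\in T$ with $s(x)=s'(y)$.
\item[$\Exc$:] $T\models x\mid y$ if $T[x]\cap T[y]=\emptyset$.
\item[$\An$:] $T\models x\an y$ if for all $s\in T$ there is $s'\in T$ with $s(x)=s'(x)$ and $s(y)\neq s'(y)$.
\end{description}
In the clauses for $\Inc$ and $\An$, we call $s'$ a \emph{witness} for $s$. Inclusion and exclusion atoms have $|x|=|y|\geq1$. In the other atoms, the sequences may be empty, and we freely treat them as sets. The sides of an atom may overlap.

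All atoms are invariant under permutations of $M$. Those of the kinds $\Dep$, $\Ind$ and $\An$ are even invariant under renaming the values of each variable separately. In a Boolean team, this lets us \emph{flip} any variable, i.e., exchange its two values.

We write $\Sigma\models_d\sigma$ if every team over $d$ values that satisfies $\Sigma$ satisfies $\sigma$, and $\Sigma\models\sigma$ if this holds for all teams. A team satisfying $\Sigma$ but not $\sigma$ is a \emph{counterexample}. It is nonempty, since the empty team satisfies all atoms. For a set $S$ of kinds, $\Imp_d(S)$ is the problem of deciding $\Sigma\models_d\sigma$ for a finite set $\Sigma\cup\{\sigma\}$ of atoms with kinds in $S$. Throughout, $d\geq2$ is fixed, and hardness refers to polynomial-time many-one reductions.

The upper bounds are standard consequences of closure properties; compare \cite{HKMV} for the last one.

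\begin{lemma}\label{upper}
$\Imp_d(S)$ is in coNEXPTIME for every $S$. It is in coNP if $S\subseteq\{\Dep,\Exc\}$, and in EXPTIME if $S\subseteq\{\Inc,\An\}$.
\end{lemma}
\begin{proof}
A counterexample has at most $d^{|\mathcal V|}$ rows, so it can be guessed and checked in exponential time. Dependence and exclusion atoms are preserved under subteams, and a violation of one involves at most two rows. For them, it suffices to guess two rows.

Let $S\subseteq\{\Inc,\An\}$. For each assignment $s$, start from the team of all assignments that are not witnesses for $s$ with respect to $\sigma$. Repeatedly delete rows that lack a witness for some atom of $\Sigma$. What remains is the largest subteam satisfying $\Sigma$. A counterexample exists if and only if some $s$ belongs to the team obtained for it.
\qed\end{proof}

\subsection{Two hard problems}

All clauses of formulas in conjunctive normal form (CNF) are assumed to be nonempty and to contain no variable twice.

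\begin{definition}
A \emph{product formula} is a CNF formula $\psi(x,y,x',y',w)$ whose variables are divided into five disjoint sequences. It is \emph{solvable} if there are functions $f,f',h$ such that $\psi(a,f(a),a',f'(a'),h(a,a'))$ is true for all Boolean values $a$ of $x$ and $a'$ of $x'$. These assignments form a \emph{solution team}.
\end{definition}

A solution team has the following four properties.
\begin{enumerate}[label=(T\arabic*),align=left]
\item Every row satisfies $\psi$.
\item The sequence $xx'$ is full.
\item The team satisfies $x\to y$ and $x'\to y'$.
\item The team satisfies $xy\perp x'y'$.
\end{enumerate}

\begin{lemma}\label{product}
If some Boolean team satisfies (T1), (T2) and at least one of (T3) and (T4), then $\psi$ is solvable. Solvability of product formulas is NEXPTIME-hard.
\end{lemma}
\begin{proof}
Given such a team $T$, choose $f$ and $f'$ with $af(a)\in T[xy]$ and $a'f'(a')\in T[x'y']$. By (T2) and either (T3) or (T4), the tuple $af(a)a'f'(a')$ occurs in a row, which supplies $h(a,a')$.

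The following problem is NEXPTIME-complete \cite{PRA}: given a propositional formula $\phi(x,y_1,\dots,y_m)$ and subsequences $x^1,\dots,x^m$ of $x$, can each $y_j$ be chosen as a function of $x^j$ so that $\phi$ is true for all values of $x$? Take copies $x',y'$ of $x,y$. Using variables $w$ for subformulas, construct a CNF formula $\psi$ such that $\exists w\,\psi$ is equivalent to
\[
\phi(x,y)\wedge\bigwedge_j\big(x^j=(x')^j\Rightarrow y_j=y'_j\big).
\]
Functions as required for $\phi$ give a solution of $\psi$ with $f=f'$. Conversely, if $f,f',h$ solve $\psi$ and $a,b$ agree on $x^j$, then $f_j(a)=f'_j(a)=f_j(b)$. Thus $f$ is as required for $\phi$.
\qed\end{proof}

The second problem is tailored to anonymity atoms.

\begin{definition}
A \emph{token system} consists of a finite set $X$, nonempty \emph{forbidden sets} $F_1,\dots,F_k\subseteq X$, a list of \emph{moves} $(U,V)$ with $U,V\subseteq X$ disjoint and $V\neq\emptyset$, and two disjoint sets $L,R\subseteq X$. It is \emph{plain} if $L=R=\emptyset$. A \emph{solution} is a nonempty family $\HH$ of subsets of $X$, closed under subsets, such that:
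\begin{enumerate}[label=(H\arabic*),align=left]
\item No $F_j$ belongs to $\HH$.
\item For each $Z\in\HH$ and each move $(U,V)$, there is $i\in V$ with $(Z\cap U)+i\in\HH$.
\item If $Z,Z'\in\HH$, then $(Z\cap L)\cup(Z'\cap R)\in\HH$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{token}
Deciding whether a token system has a solution is EXPTIME-hard for plain systems, and NEXPTIME-hard in general.
\end{lemma}
\begin{proof}
In the existential $n$-pebble game on nonempty directed graphs $A$ and $B$, Spoiler repeatedly places or moves one of $n$ pebbles on $A$, and Duplicator answers with the corresponding pebble on $B$. Duplicator wins if the pebbled pairs always form a partial homomorphism. Deciding the winner is EXPTIME-complete when $n$ is given in unary as part of the input \cite{KP}; see \cite[Lemma 5]{berkholz} for directed graphs.

Let $X$ consist of the triples $(p,a,b)$, where $p$ is a pebble, $a\in A$ and $b\in B$. Forbid each set of one or two triples whose pairs $(a,b)$ do not form a partial homomorphism. For each $p$ and $a$, add the move where $U$ consists of the triples of all other pebbles and $V=\{(p,a,b)\mid b\in B\}$. If Duplicator wins, her winning positions form a solution of this plain system. Conversely, given a solution, she wins by keeping the position inside it.

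For the second claim, let $\psi$ be a product formula. Let $X$ be the set of literals over its variables, and let $L$ and $R$ be the sets of literals over $xy$ and $x'y'$. For each clause, forbid the set of negations of its literals. For a variable $v$ in $xy$ or in $x'y'$, let $U_v$ be the set of literals over the variables preceding $v$ in that sequence. For $v=w_i$, let $U_v$ be the set of literals over $xyx'y'w_{<i}$. Add the moves $(U_v,\{v\})$ and $(U_v,\{\neg v\})$ if $v$ is in $xx'$, and the move $(U_v,\{v,\neg v\})$ otherwise.

If $\psi$ is solvable, view the rows of a solution team as sets of literals. Their subsets form a solution, by (T1), (T2) and (T4). Conversely, let $\HH$ be a solution. Starting from $\emptyset$ and applying the moves in order, we find for each value $a$ of $x$ a member of $\HH$ describing a value $af(a)$ of $xy$. We obtain $f'$ in the same way. By (H3) and the moves for $w$, some member of $\HH$ describes a total assignment extending $af(a)a'f'(a')$. This assignment satisfies $\psi$ by (H1).
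\qed\end{proof}

\section{The tractable cases}\label{sec easy}

The next theorem is known for each kind on its own \cite{armstrong,GPP,vaananen2022}. For independence and anonymity together, we combine the splitting procedure of \cite{GPP} with the three-valued counterexample teams of \cite{vaananen2022}.

\begin{theorem}[Tractability]\label{easy}
Let $S=\{\Dep\}$ or $S=\{\Ind\}$, or let $d\geq3$ and $S\subseteq\{\Ind,\An\}$. Then $\Imp_d(S)$ is in P, and $\models_d$ agrees with $\models$ on its instances.
\end{theorem}
\begin{proof}
For $S=\{\Dep\}$ and $\sigma=x\to y$, compute the closure $x^+$ of $x$ under $\Sigma$. If it contains $y$, then $\Sigma\models\sigma$. Otherwise, the row that is $0$ everywhere and the Boolean row that is $0$ exactly on $x^+$ form a counterexample.

Consider the other cases. A variable on both sides of an independence atom of $\Sigma$ is constant in every team satisfying $\Sigma$, so we may delete it from all atoms. We may also replace each $u\an v$, including $\sigma$, by the equivalent $u\an v\setminus u$. Now all atoms of $\Sigma$ have disjoint sides. If one of them is $u\an\epsilon$, then $\Sigma\models\sigma$, so assume that none is.

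We say that $u\perp v\in\Sigma$ \emph{splits} a set $B$ if $B\subseteq u\cup v$ and $B$ meets both $u$ and $v$. By repeatedly replacing such a set by $B\cap u$ and $B\cap v$, we partition any set $Z$ of variables in polynomial time into \emph{blocks} that no atom splits. If $T\models\Sigma$, then $T[Z]$ is the product of the projections of $T$ to these blocks.

Let $\sigma=x\perp y$. If $x$ and $y$ overlap, the team of all assignments is a counterexample. Otherwise, partition $x\cup y$ into blocks. If no block meets both $x$ and $y$, then $\Sigma\models\sigma$. If a block $B$ meets both, let $T$ consist of all assignments into $M_d$ that are nonzero somewhere on $B$. Some row is zero on $x$ and some row is zero on $y$, but none is zero on both, so $T\not\models\sigma$. For $u\perp v\in\Sigma$ and $s,s'\in T$, let $s''$ agree with $s$ on $u$ and with $s'$ on $v$, and be $1$ elsewhere. If $s''$ were zero on $B$, then $B$ would lie within $u\cup v$, hence within $u$ or within $v$, contradicting $s,s'\in T$. When $d\geq3$, the anonymity atoms hold as well, since any entry of a row can be changed to a different nonzero value.

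Let $\sigma=x\an y$. For each variable $j\in y$, partition $x+j$ into blocks, and let $B_j\subseteq x$ be such that $B_j+j$ is a block. Consider the condition
\begin{equation}\label{crit}\tag{$*$}
\text{some $u\an v\in\Sigma$ has $v\subseteq y$ and $B_j\subseteq u$ for all $j\in v$.}
\end{equation}
Suppose that (\ref{crit}) holds, $T\models\Sigma$ and $s\in T$. A witness $s'$ for $u\an v$ differs from $s$ at some $j\in v$ and agrees with it on $B_j$. Since $T[x+j]$ is a product, some row agrees with $s'$ on $B_j+j$ and with $s$ on $x\setminus B_j$. It is a witness for $\sigma$. Hence $\Sigma\models\sigma$.

If (\ref{crit}) fails, let $T$ consist of the assignments $s$ into $M_d$ such that for all $j\in y$, if $s$ is zero on $B_j$, then $s(j)=0$. The zero row has no witness for $\sigma$. For $u\perp v\in\Sigma$, combine two rows as above, giving each variable outside $u\cup v$ the value $0$ if it is in $y$ and $1$ otherwise. If the result violated the condition for $j$, then $B_j+j$ would lie within $u\cup v$, hence within $u$ or within $v$, which is again impossible. Finally, let $u\an v\in\Sigma$ and $s\in T$. If $v\not\subseteq y$, change a variable of $v\setminus y$ to a different nonzero value. Otherwise, choose $j\in v$ with $B_j\not\subseteq u$, set a variable of $B_j\setminus u$ to $1$, and change the value of $j$. In both cases we obtain a witness in $T$.
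\qed\end{proof}

\section{Anonymity in the Boolean setting}\label{sec an}

In this section, we identify a Boolean assignment with the set of variables it maps to $1$. As above, we may assume that anonymity atoms have disjoint sides.

\begin{lemma}\label{step}
If a Boolean team $T$ satisfies $u\an v$, then for every $t\in T$ there is $i\in v$ such that some row contains $(t\cap u)+i$. If every subset of a row of $T$ is a row, the converse also holds.
\end{lemma}
\begin{proof}
The row $t$ and its witness both contain $t\cap u$. They differ at some $i\in v$, so one of them contains $i$. For the converse, both $t\cap u$ and $(t\cap u)+i$ are rows, and one of them is a witness for $t$.
\qed\end{proof}

The lemma yields a complete calculus, whose only rule is a form of resolution.

\begin{definition}
Fix anonymity atoms $\Sigma$ and $x\an y$. The \emph{blocked} sets form the least family of subsets of $\mathcal V$, closed under supersets, such that:
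\begin{enumerate}[label=(R\arabic*),align=left]
\item $x+j$ is blocked for every $j\in y$.
\item If $u\an v\in\Sigma$, $Z\subseteq u$ and $Z+i$ is blocked for all $i\in v$, then $Z$ is blocked.
\end{enumerate}
\end{definition}

\begin{theorem}[Completeness]\label{blocked}
Let $\Sigma\cup\{x\an y\}$ be a finite set of anonymity atoms with disjoint sides. Then $\Sigma\models_2x\an y$ if and only if $x$ is blocked.
\end{theorem}
\begin{proof}
In a counterexample, flip variables so that the set $x$ is a row without a witness for $x\an y$. Then no row contains a set $x+j$ with $j\in y$. By induction and \Cref{step}, no row contains a blocked set, so $x$ is not blocked. Conversely, the sets that are not blocked form a team satisfying $\Sigma$, by (R2) and \Cref{step}. If $x$ is among them, it has no witness, by (R1).
\qed\end{proof}

We now encode token systems. The only source of forbidden sets is (R1), and those sets contain all of $x$. We can shrink each of them with (R2), at the price of making the rows with at most one variable from $y$ almost unconstrained. We therefore run the token system on rows that carry several flags from $y$ at once. Each side of an independence atom needs two flags, so we use four.

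\begin{theorem}[Complexity]\label{an hard}
$\Imp_2(\{\An\})$ is EXPTIME-complete, and $\Imp_2(\{\An,\Ind\})$ is coNEXPTIME-complete. The latter holds already with one independence atom.
\end{theorem}
\begin{proof}
The upper bounds are in \Cref{upper}. Given a token system, we use the elements of $X$ as variables, together with fresh variables $e_1,\dots,e_4$, $g_1,\dots,g_4$ and $q_1,\dots,q_k$. Let
\[
K=X\cup\{e_1,\dots,e_4\},\qquad G=\{g_1,\dots,g_4\},\qquad Q=G\cup\{q_1,\dots,q_k\}.
\]
Put $F(g_i)=\{e_i\}$ and $F(q_j)=F_j$. Let $\Sigma$ consist of the following atoms.
\begin{enumerate}[label=(\arabic*)]
\item $(K-p+q)\an p$, for $q\in Q$ and $p\in K\setminus F(q)$.
\item $(G-g)\an g$, for $g\in G$.
\item $(U\cup G)\an V$, for each move $(U,V)$.
\item $(X\cup G)\an q_je_1e_2e_3e_4$, for $1\leq j\leq k$.
\item $(L+g_1+g_2)\perp(R+g_3+g_4)$, omitted if the system is plain.
\end{enumerate}
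By \Cref{token}, it suffices to show that the system has a solution if and only if $\Sigma\not\models_2K\an Q$.

Let $T$ be a counterexample. After flipping variables, $K$ is a row without a witness, so no row contains $K+q$ with $q\in Q$. Then no row contains $F(q)+q$ either: by (1) and \Cref{step}, we could add the missing elements of $K$ one at a time. In the same way, (2) gives a row containing $G$. Hence
\[
\HH=\{Z\subseteq X\mid \text{some row contains }Z\cup G\}
\]
is nonempty and closed under subsets. It satisfies (H2) by (3). It satisfies (H3) by (5), or trivially if the system is plain. If $F_j\in\HH$, then by (4) some row contains $F_j\cup G$ and one of $q_j,e_1,\dots,e_4$. This row contains $F(q_j)+q_j$ or some $F(g_i)+g_i$, a contradiction. Thus (H1) holds.

Conversely, let $\HH$ be a solution. For $t\subseteq K\cup Q$, define
\[
C(t)=\begin{cases}
X&\text{if }G\subseteq t,\\
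L&\text{if }g_1,g_2\in t\text{ and }G\not\subseteq t,\\
R&\text{if }g_3,g_4\in t\text{ and }G\not\subseteq t,\\
\emptyset&\text{otherwise.}
\end{cases}
\]
Let $t\in T$ if and only if $t\cap C(t)\in\HH$ and $t$ contains no set $F(q)+q$ with $q\in Q$. As $C$ is monotone, subsets of rows are rows. The set $K$ is a row and no proper superset of it is, so $T\not\models K\an Q$. We check the atoms of $\Sigma$, using \Cref{step} for (1)--(4). Let $t\in T$.
\begin{enumerate}[label=(\arabic*)]
\item The set $t'=(t\cap(K-p+q))+p$ has no element of $Q$ except possibly $q$, so $C(t')=\emptyset$. It does not contain $F(q)+q$, because $t$ does not and $p\notin F(q)$. Hence $t'\in T$.
\item All subsets of $G$ are rows.
\item Apply (H2) to $Z=t\cap C(t)$ to obtain $i\in V$, and let $t'=(t\cap(U\cup G))+i$. Then $C(t')=C(t)$, so $t'\cap C(t')\subseteq(Z\cap U)+i\in\HH$. Since $t'\subseteq X\cup G$, it contains no set $F(q)+q$. Hence $t'\in T$.
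\item Let $t_0=t\cap(X\cup G)$. If some $g_i\notin t$, then $t_0+e_i\in T$. Otherwise $t\cap X\in\HH$, so $F_j\not\subseteq t$ by (H1), and $t_0+q_j\in T$.
\item Let also $t'\in T$, and put $t''=(t\cap(L+g_1+g_2))\cup(t'\cap(R+g_3+g_4))$. If $g_1,g_2\in t''$, then $t''\cap L=t\cap L\in\HH$. If $g_3,g_4\in t''$, then $t''\cap R=t'\cap R\in\HH$. If both hold, then $t''\cap X\in\HH$ by (H3). Since $t''\subseteq X\cup G$, we conclude that $t''\in T$.
\end{enumerate}
Thus $T$ is a counterexample.
\qed\end{proof}

\subsection{No $k$-ary axiomatization}

A $k$-ary axiomatization is a complete set of sound rules, each of which infers an atom from at most $k$ atoms. As in \cite{CFP}, we exhibit a set of atoms that is closed under all such rules but not under implication. It generalizes an entailment noted in \cite{haggblom2025}.

\begin{theorem}\label{no kary}
For no $k$ is there a $k$-ary axiomatization of anonymity atoms in the Boolean setting.
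\end{theorem}
\begin{proof}
Let $n\geq\max(k,2)$, $q=q_1\dots q_n$ and $\Sigma=\{q_1\an p,\dots,q_n\an p,\ \epsilon\an q\}$. For the conclusion $p\an q$, each $\{p,q_j\}$ is blocked, hence each $\{q_j\}$, and hence $\emptyset$. Thus $\Sigma\models_2p\an q$.

Call $x\an y$ a \emph{weakening} of $u\an v$ if $x\subseteq u$ and $v\subseteq y$ as sets. An atom entails its weakenings. We claim that every consequence $x\an y$ of a proper subset $\Sigma'$ of $\Sigma$ is a weakening of a member of $\Sigma'$. We may assume that $x$ and $y$ are disjoint.

If $\Sigma'$ omits $\epsilon\an q$, it holds in the team $\{\emptyset,\{p\}\}$. If it omits $q_j\an p$, it holds in $\{\emptyset,\{p,q_j\}\}$. In both teams $p$ determines the row, so $p\notin x$. By \Cref{blocked}, $x$ is blocked with respect to $\Sigma'$. Therefore (R2) produces some set not given by (R1): there are $u\an v\in\Sigma'$ and $Z\subseteq u$ such that $Z$ contains no set $x+j$ with $j\in y$, while each $Z+i$ with $i\in v$ contains one. Since $v=\{p\}$ or $|v|\geq2$, it follows that $x\subseteq Z\subseteq u$. Then $Z\cap y=\emptyset$, so each $i\in v$ is in $y$. This proves the claim.

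Any $k$ weakenings of members of $\Sigma$ follow from a proper subset of $\Sigma$. By the claim, the set of all such weakenings is closed under sound rules with at most $k$ assumptions. It contains $\Sigma$ but not $p\an q$.
\qed\end{proof}

\section{Dependence with anonymity or independence}\label{sec dep}

Anonymity and independence atoms can both force a sequence to take many values. We first work with Boolean teams, dependence atoms, and \emph{fullness constraints} $\full(u)$, stating that $u$ is full. We show that these can enforce the evaluation of a circuit, although they are invariant under flips.

Arithmetic on Boolean values is modulo $2$. An equation between variables is meant to hold in every row, and $\alpha,\beta,\gamma,\tau$ denote constants. Defining addition through dependencies and independencies is a familiar step in undecidability proofs \cite{herrmann,li}. The additional tasks here are to force multiplication, and to make the unknown flips of different gates agree.

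\begin{definition}
$\gSum(a,b,c)$ consists of $\full(ab)$, $ab\to c$, $ac\to b$ and $bc\to a$. The set $\gQuad(a,b,g)$ uses five fresh variables $p,p_a,p_b,p_{ab},p_g$ and consists of
\begin{gather*}
\full(abp),\qquad ab\to g,\qquad \full(p_g\ell)\ \text{ for each }\ell\in\{p,p_a,p_b,p_{ab}\},\\
\gSum(p,a,p_a),\quad\gSum(p,b,p_b),\quad\gSum(p_a,b,p_{ab}),\quad\gSum(p,g,p_g).
\end{gather*}
\end{definition}

An \emph{extension} of a team is a team on more variables whose projection is the given team. Adding a \emph{free bit} means extending each row by both Boolean values of a new variable.

\begin{lemma}\label{quad}
A Boolean team has a Boolean extension satisfying $\gQuad(a,b,g)$ if and only if $ab$ is full and $g=(a+\alpha)(b+\beta)+\gamma$ for some $\alpha,\beta,\gamma$.
\end{lemma}
\begin{proof}
Note that $\gSum(a,b,c)$ holds exactly when $ab$ is full and $a+b+c$ is constant. Suppose that $\gQuad(a,b,g)$ holds. Then $g$ is a polynomial in $a$ and $b$. Up to constants, the four sums $p_g+\ell$ are $g$, $g+a$, $g+b$ and $g+a+b$. None of them is constant, since $p_g\ell$ is full. Hence $g$ is not affine, so it has the stated form.

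Conversely, add $p$ as a free bit and put $p_a=p+a$, $p_b=p+b$, $p_{ab}=p+a+b$ and $p_g=p+g$. Each $p_g+\ell$ is a nonconstant function of $ab$, and $\ell$ takes both values over each original row, so $p_g\ell$ is full. The other constraints are immediate.
\qed\end{proof}

Consider a circuit with negation gates $g=u+1$ and NAND gates $g=uv+1$, where $u$ and $v$ are distinct. Its inputs and gates are called \emph{wires} and are used as variables. Take a fresh variable $t$, and for each wire $u$ a fresh \emph{marker} $m_u$. Let $\Gamma$ consist of the following constraints.
\begin{enumerate}[label=$\bullet$]
\item For each wire $u$: $\gQuad(u,t,m_u)$.
\item For each gate $g=u+1$: $u\to g$ and $m_um_g\to t$.
\item For each gate $g=uv+1$: $\gQuad(u,v,g)$, $\full(gm_u)$, $\full(gm_v)$ and $\full(m_gu)$.
\end{enumerate}

\begin{lemma}\label{circuit}
\begin{enumerate}[label=(\roman*),align=left]
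\item In a Boolean team satisfying $\Gamma$, variables can be flipped so that every row evaluates the circuit correctly.
\item Let $T$ be a team of correct evaluations in which no wire is constant and the two inputs of each NAND gate form a full pair. Then $T$ has a Boolean extension satisfying $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \Cref{quad}, we can flip each wire $u$ and its marker as needed to get $m_u=u(t+\tau_u)$. In particular, $m_u=1$ implies $u=1$. We show that all gates are now correct.

For a negation gate, $g$ is a nonconstant function of $u$, so $g=u$ or $g=u+1$. In the first case, both markers vanish on the rows with $u=0$. But $t$ takes both values on these rows, contradicting $m_um_g\to t$.

For a NAND gate, $g=(u+\alpha)(v+\beta)+\gamma$. As $gm_u$ is full, some row has $g\neq\gamma$ and $m_u=1$. In this row $u+\alpha=1$ and $u=1$, so $\alpha=0$. Likewise $\beta=0$. If $\gamma=0$, then $m_g=1$ implies $g=1$ and thus $u=1$, contradicting $\full(m_gu)$. Hence $g=uv+1$.

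(ii) Add $t$ as a free bit and put $m_u=ut$. For a negation gate, $t=m_u+m_g$. For a NAND gate, $uvt$ is full. On the rows with $u=1$ we have $(g,m_u)=(v+1,t)$, so $gm_u$ is full, and symmetrically $gm_v$ is full. On the rows with $v=0$ we have $(m_g,u)=(t,u)$, so $m_gu$ is full. Finally, apply \Cref{quad} to each copy of $\gQuad$ in turn.
\qed\end{proof}

The conjunction and the disjunction of a full pair are computed by one NAND gate on a full pair, together with negations, so we may use them as gates too. To make all the required pairs full, the next reduction admits rows that do not belong to a solution, and marks the relevant rows with a wire $r$.

\begin{lemma}\label{core}
It is NEXPTIME-hard to decide whether a finite set of dependence atoms and fullness constraints holds in some Boolean team, even if every variable occurs in a fullness constraint.
\end{lemma}
\begin{proof}
Let $\psi$ be a product formula. Add fresh variables $x_0$ to $x$ and $x'_0$ to $x'$, and add both as disjuncts to every clause. This preserves solvability and leaves $f$ and $f'$ unconstrained where $x_0=1$ and $x'_0=1$, respectively. So if $\psi$ is solvable, it has a solution team in which no variable of $yy'$ is constant. Let $C_1,\dots,C_k$ be the clauses, where we may assume $k\geq2$.

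Build a circuit whose inputs are the variables of $\psi$ and fresh variables $e_1,\dots,e_k$. It computes each $C_j$ by a chain of disjunctions, and then
\[
b_j=C_j\wedge e_j,\qquad r=(\cdots(b_1\wedge b_2)\wedge\cdots)\wedge b_k,\qquad v^*=v\wedge r\ \text{ for $v$ in $yy'$}.
\]
Take its set $\Gamma$ together with $\full(xx'r)$, the atoms $xr\to v^*$ for $v$ in $y$, and the atoms $x'r\to v^*$ for $v$ in $y'$. Every variable occurs in a fullness constraint of some copy of $\gQuad$.

Suppose that a Boolean team satisfies these constraints. They still hold after the flips of \Cref{circuit}(i). The rows with $r=1$ then satisfy $\psi$ and $v^*=v$, so they form a team with (T1)--(T3). By \Cref{product}, $\psi$ is solvable.

Conversely, take a solution $f,f',h$ as above. Let $T$ consist of the correct evaluations in which $r=0$, or $y=f(x)$ and $y'=f'(x')$. The atoms for $v^*$ hold, since $v^*=0$ when $r=0$. Every input with some $e_j=0$ occurs in $T$. As $k\geq2$, the variables of $\psi$ together with any single $e_j$ are therefore full. So the input pairs of the disjunctions and of the gates $b_j$ are full. Moreover, every row of the solution team occurs in $T$ with every value of $e_1\dots e_k$, and in these rows $b_j=e_j$. So $xx'r$ and the input pairs of the remaining conjunctions are full. No wire is constant, and \Cref{circuit}(ii) gives the required team.
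\qed\end{proof}

It remains to express fullness by atoms, and to keep the variables Boolean when $d>2$. We do the latter by counting.

\begin{theorem}[Complexity]\label{dep hard}
For every $d\geq2$, the problems $\Imp_d(\{\Dep,\An\})$ and $\Imp_d(\{\Dep,\Ind\})$ are coNEXPTIME-complete.
\end{theorem}
\begin{proof}
For some integer $m\geq1$, the fractional part of $m\log_2d$ is below $1/2$. With $l=\lfloor m\log_2d\rfloor-1$, we get $2\cdot2^l\leq d^m<3\cdot2^l$.

Let $\Delta$ be an instance from \Cref{core}. For each of its variables $v$, take fresh sequences $b^v$ of length $l$ and $c^v$ of length $m$, and add $\full(vb^v)$ and $c^v\to vb^v$. The conclusion $\sigma$ is $\epsilon\to o$ for a fresh variable $o$. We obtain $\Sigma$ by replacing every constraint $\full(u_1\dots u_n)$ with the following atoms, for $1\leq i\leq n$.
\begin{enumerate}[label=$\bullet$]
\item With anonymity: $u_{<i}\an u_i$.
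\item With independence: $u_{<i}\perp u_i$, $\hat u_i\perp o$ and $u_i\hat u_i\to o$, where $\hat u_i$ is fresh.
\end{enumerate}

A Boolean team satisfying $\Delta$ extends to a counterexample. Add $o$ and the variables of each $b^v$ as free bits, let $c^v$ encode the value of $vb^v$ injectively in $M_d^m$, and put $\hat u_i=u_i+o$. Here $\hat u_i\perp o$ holds because $u_io$ is full.

Conversely, let $T$ be a counterexample over $d$ values, so that $o$ is not constant. In the independence case, no $u_i$ is constant, since otherwise $\hat u_i\to o$ and $\hat u_i\perp o$ would make $o$ constant. So in both cases, each tuple in $T[u_{<i}]$ has at least two extensions in $T[u_{<i}u_i]$. For a variable $v$ of $\Delta$, this gives
\[
2^l\cdot|T[v]|\leq|T[vb^v]|\leq|T[c^v]|\leq d^m<3\cdot2^l.
\]
Thus $v$ takes at most two values, and we may rename them to lie in $\{0,1\}$. For each constraint $\full(u)$ of $\Delta$ we have $|T[u]|\geq2^{|u|}$, so $u$ is now full. Hence the projection of $T$ to the variables of $\Delta$ satisfies $\Delta$. The upper bound is in \Cref{upper}.
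\qed\end{proof}

\section{Exclusion and inclusion}\label{sec exc}

Exclusion and inclusion atoms compare the values of different variables. Over $d$ values, this allows them to simulate constants, and then to forbid values in a row.

Let $\psi$ be a CNF formula on a set $W$ of variables. We assume that it contains the unit clauses $\neg o_0$ and $o_1$ for two extra variables, which in a product formula are placed in $w$. A \emph{pattern} is a condition $u=b$, where $u$ is a sequence of distinct variables and $b\in M_d^{|u|}$. The patterns of $\psi$ are the falsifying assignments of its clauses, and the conditions $v=a$ for $v\in W$ and $2\leq a<d$. An assignment $W\longrightarrow M_d$ is a Boolean model of $\psi$ exactly when it meets no pattern of $\psi$.

Let $c$ be a sequence listing fresh variables $c_{a,i}$ for $a\in M_d$ and $1\leq i\leq|W|$. Let $\mathbf c$ be its value in which each $c_{a,i}$ is $a$. For a tuple $b=b_1\dots b_n$ of values with $n\leq|W|$, write $\langle b\rangle$ for $c_{b_1,1}\dots c_{b_n,n}$. For a team $T$, let $T_{\mathbf c}$ be the projection of $\{s\in T\mid s(c)=\mathbf c\}$ to $W$.

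\begin{definition}
The set $E_\psi$ consists of the atoms $c_{a,i}\mid c_{a',i'}$ for $a\neq a'$, and the atoms $u\mid\langle b\rangle$ for the patterns $u=b$ of $\psi$.

Let $q$ be a fresh sequence with $|q|=|c|$. The set $I_\psi$ consists of the atoms $c'\subseteq q$, where $c'$ is obtained from $c$ either by exchanging two variables $c_{a,i}$ and $c_{a',i'}$ with $a\neq a'$, or by substituting $u$ for $\langle b\rangle$ componentwise, for a pattern $u=b$ of $\psi$.
\end{definition}

\begin{lemma}\label{const}
Let $T$ be a nonempty team over $d$ values.
\begin{enumerate}[label=(\roman*),align=left]
\item If $T\models E_\psi$, then after a permutation of $M_d$, we have $T[c]=\{\mathbf c\}$ and $T_{\mathbf c}$ consists of Boolean models of $\psi$.
\item If $T\models I_\psi$ and $T\not\models c\subseteq q$, then after a permutation of $M_d$, the team $T_{\mathbf c}$ is nonempty and consists of Boolean models of $\psi$.
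\item Let $T_0$ be a nonempty team of Boolean models of $\psi$. Extend each row by $c=\mathbf c$ and by all values of $q$ other than $\mathbf c$. The resulting team satisfies $E_\psi\cup I_\psi$, but not $c\subseteq q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The $d$ sets $\bigcup_iT[c_{a,i}]$ are nonempty and pairwise disjoint, so they are singletons. After a permutation, $T[c]=\{\mathbf c\}$. Now $u\mid\langle b\rangle$ says that no row meets the pattern $u=b$.

(ii) Take $s\in T$ with $s(c)\notin T[q]$. If $s(c_{a,i})=s(c_{a',i'})$ with $a\neq a'$, the atom exchanging these variables would give $s(c)\in T[q]$. So, as in (i), we have $s(c)=\mathbf c$ after a permutation. If a row with $c=\mathbf c$ met a pattern, the atom for that pattern would give $\mathbf c\in T[q]$, a contradiction.

(iii) No row meets a pattern, so $E_\psi$ holds and no left-hand side in $I_\psi$ takes the value $\mathbf c$. The sequence $c$ does take this value.
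\qed\end{proof}

For a product formula, write $z=z_1\dots z_n$ for $xx'$, where we may assume $n\geq1$. If $T_{\mathbf c}$ is a nonempty team of Boolean models of $\psi$, then by induction on $i$ the atoms
\begin{equation}\label{fill}\tag{$\dagger$}
c\,z_{<i}\,o_a\subseteq c\,z_{<i}\,z_i\qquad(1\leq i\leq n,\ a\in\{0,1\})
\end{equation}
force $z$ to be full in $T_{\mathbf c}$.

\begin{theorem}[Complexity]\label{exc hard}
$\Imp_d(\{\Exc\})$ is coNP-complete. For each kind $J\in\{\Ind,\An,\Inc\}$, the problem $\Imp_d(\{\Exc,J\})$ is coNEXPTIME-complete.
\end{theorem}
\begin{proof}
By \Cref{upper}, only hardness remains. By \Cref{const}, $\psi$ is satisfiable if and only if $E_\psi\not\models_dc_{0,1}\mid c_{0,2}$, which proves the first claim.

Let $\psi$ be a product formula. For each $v$ in $yy'$, add to $w$ a variable $\bar v$, and add clauses stating that $\bar v$ is the negation of $v$. Let $D$ consist of the atoms $xv\mid x\bar v$ for $v$ in $y$ and $x'v\mid x'\bar v$ for $v$ in $y'$. In a team of Boolean models of $\psi$, the set $D$ is equivalent to (T3). The conclusion $\sigma$ is
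\[
z\langle0^n\rangle\mid\langle1^n\rangle z.
\]
When $T[c]=\{\mathbf c\}$, it fails exactly if $T[z]$ contains both $0^n$ and $1^n$. Let $\Sigma$ consist of $E_\psi$ and the following atoms.
\begin{enumerate}[label=$\bullet$]
\item For $J=\Ind$: the atoms $z_{<i}\perp z_i$ for all $i$, and $xy\perp x'y'$.
\item For $J=\An$: the atoms $z_{<i}\an z_i$ for all $i$, and $D$.
\item For $J=\Inc$: the atoms (\ref{fill}), and $D$.
\end{enumerate}
A solution team extends to a counterexample by \Cref{const}(iii). Conversely, apply \Cref{const}(i) to a counterexample $T$. In each case $z$ is full; for $J=\Ind$, this uses that every $z_i$ takes both values because $\sigma$ fails. Hence $T_{\mathbf c}$ satisfies (T1), (T2) and one of (T3) and (T4), and $\psi$ is solvable by \Cref{product}.
\qed\end{proof}

\begin{theorem}[Complexity]\label{inc hard}
For each kind $J\in\{\Dep,\Ind\}$, the problem $\Imp_d(\{\Inc,J\})$ is coNEXPTIME-complete. $\Imp_d(\{\Inc\})$ is EXPTIME-complete.
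\end{theorem}
\begin{proof}
Again only hardness remains. In all cases the conclusion is $c\subseteq q$.

For a product formula $\psi$, let $\Sigma$ consist of $I_\psi$ and (\ref{fill}), together with $x\to y$ and $x'\to y'$ if $J=\Dep$, and with $cxy\perp x'y'$ if $J=\Ind$. A solution team extends to a counterexample by \Cref{const}(iii). Conversely, apply \Cref{const}(ii) to a counterexample $T$. Then $T_{\mathbf c}$ satisfies (T1), (T2) and one of (T3) and (T4), so $\psi$ is solvable.

For a plain token system, let $W$ consist of $X$, $o_0$, $o_1$ and a variable $r_\mu$ for each move $\mu=(U,V)$. Besides its two unit clauses, let $\psi$ have the clauses $\bigvee_{i\in F_j}\neg i$ and $\neg r_\mu\vee\bigvee_{i\in V}i$. Let $\Sigma$ consist of $I_\psi$ and the atoms $c\,U\,o_1\subseteq c\,U\,r_\mu$, with $U$ listed in a fixed order. View Boolean rows as sets. Given a counterexample $T$, apply \Cref{const}(ii); the subsets of the sets $t\cap X$ with $t\in T_{\mathbf c}$ form a solution. Given a solution $\HH$, let $T_0$ consist of all models $t$ of $\psi$ with $t\cap X\in\HH$. For each $t\in T_0$ and each move $\mu$, (H2) gives $i\in V$ with $(t\cap U)+i+o_1+r_\mu\in T_0$. So $T_0$ extends to a counterexample by \Cref{const}(iii). We conclude by \Cref{token}.
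\qed\end{proof}

\subsection{Axiomatization of Boolean exclusion}

Here we allow repetitions of variables. The \emph{pairs} of an atom $x\mid y$ are the pairs $(x_i,y_i)$. In the rules below, $p,q,a,b$ are single variables, not necessarily distinct, and $|x|=|y|=|z|$. In $X4$ and $X5$, the sequences $x$ and $y$ may be empty.

\begin{definition}
The rules for Boolean exclusion atoms are $X1$--$X5$.
\begin{enumerate}[align=left]
\item[$(X1)$] If $u\mid v$, then $x\mid y$, provided that every pair of $u\mid v$ is a pair of $x\mid y$.
\item[$(X2)$] If $x\mid y$, then $y\mid x$.
\item[$(X3)$] If $x\mid y$, then $zz\mid xy$.
\item[$(X4)$] If $xpapa\mid yqqbb$, then $xpap\mid yqqb$.
\item[$(X5)$] If $xpa\mid yqq$ and $xpp\mid yqb$ and $xpa\mid yqb$, then $xp\mid yq$.
\end{enumerate}
\end{definition}

The rules $X1$--$X3$ come from the systems in \cite{CV83,haggblom2024}. The rule $X4$ is sound by transitivity of equality. Only $X5$ depends on the number of values: if rows $s,s'$ have $s(xp)=s'(yq)$, then two of the Boolean values $s(p)$, $s(a)$ and $s'(b)$ coincide, so one of its assumptions fails.

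\begin{theorem}[Completeness]\label{exc compl}
Let $\Sigma\cup\{\sigma\}$ be a finite set of exclusion atoms. Then $\Sigma\models_2\sigma$ if and only if $\sigma$ is derivable from $\Sigma$ by $X1$--$X5$.
\end{theorem}
\begin{proof}
It remains to show completeness. By $X1$, we may identify an atom with its set of pairs. Suppose that $\sigma$ is not derivable, and extend it to a maximal underivable set $\Pi\subseteq\mathcal V\times\mathcal V$.

Consider any list of the form $(p,q),(a,q),(p,b),(a,b)$. If exactly three of its entries are in $\Pi$, we may name the variables so that $(a,b)$ is the missing one. Then $\Pi+(a,b)$ is derivable, and $X4$ derives $\Pi$. If exactly one entry is in $\Pi$, say $(p,q)$, then $X5$ derives $\Pi$ in the same way. Hence the number of entries in $\Pi$ is even.

Fix $(p,q)\in\Pi$. Define Boolean rows by $s(a)=1$ if and only if $(a,q)\in\Pi$, and $s'(b)=1$ if and only if $(p,b)\in\Pi$. By the above,
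\[
\Pi=\{(a,b)\mid s(a)=s'(b)\}.
\]
So $\{s,s'\}$ violates $\sigma$. Suppose that it also violates some $u\mid v\in\Sigma$. If $s(u)=s'(v)$ or $s'(u)=s(v)$, then $X1$ and $X2$ derive $\Pi$. Otherwise, one of the two rows gives $u$ and $v$ the same value. Call this row $t$ and the other $t'$, choosing $t$ to be a constant assignment if $s$ or $s'$ is one. Then $t'$ takes every value that $t$ takes: either $t'$ takes both values, or $t$ is constant and we use $s(p)=s'(q)$. Choose $z$ with $t'(z)=t(u)=t(v)$. All pairs of $zz\mid uv$, or all pairs of $uv\mid zz$, are in $\Pi$, so $X1$--$X3$ derive $\Pi$. This contradiction shows that $\{s,s'\}$ is a counterexample.
\qed\end{proof}

\section{The classification}\label{sec main}

\begin{theorem}[Classification]\label{main}
Let $d\geq2$, and let $S$ be a nonempty subset of $\{\Dep,\Ind,\CInd,\Inc,\Exc,\An\}$. Then $\Imp_d(S)$ is
\begin{enumerate}[label=(\roman*),align=left]
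\item in P if $S=\{\Dep\}$ or $S=\{\Ind\}$, or if $d\geq3$ and $S\subseteq\{\Ind,\An\}$;
\item coNP-complete if $S=\{\Exc\}$ or $S=\{\Dep,\Exc\}$;
\item EXPTIME-complete if $S=\{\Inc\}$ or $S=\{\Inc,\An\}$, or if $d=2$ and $S=\{\An\}$;
\item coNEXPTIME-complete in all other cases.
\end{enumerate}
Moreover, $\models_d$ and $\models$ agree on all instances of $\Imp_d(S)$ exactly in case (i).
\end{theorem}
\begin{proof}
Case (i) is \Cref{easy}, and the other upper bounds are in \Cref{upper}. Lower bounds are inherited by larger sets $S$, so those in (ii) and (iii) follow from \Cref{an hard,exc hard,inc hard}.

Consider case (iv). Conditional independence expresses $x\to y$ as $y\perp_xy$ and $x\perp y$ as $x\perp_\epsilon y$. So \Cref{dep hard} applies if $\CInd\in S$. Otherwise $S$ has at least two elements. By \Cref{an hard,dep hard,exc hard,inc hard}, all pairs of the five remaining kinds are coNEXPTIME-hard, apart from those listed in (i)--(iii). These are $\{\Dep,\Exc\}$, $\{\Inc,\An\}$ and, for $d\geq3$, $\{\Ind,\An\}$. They do not form a triangle, so any three kinds include a hard pair.

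For the last claim, note that outside case (i) one of the following examples can be written with the kinds in $S$. Each is valid over $d$ values, but not in general.
\begin{enumerate}[label=$\bullet$]
\item Exclusion: the atoms $x_i\mid x_j$ for $0\leq i<j\leq d$ entail $x_0\mid x_0$. One row with $d+1$ distinct values is a counterexample.
\item Inclusion: let $x=x_0\dots x_d$. The atoms $x'\subseteq y$, where $x'$ ranges over the results of exchanging two variables in $x$, entail $x\subseteq y$. For a counterexample, give $x$ one fixed tuple of distinct values and let $y$ take all other tuples.
\item Dependence with anonymity or independence: let $u=u_1\dots u_d$. The atoms replacing $\full(u)$ in the proof of \Cref{dep hard}, together with $v\to u$ for a single variable $v$, entail $\epsilon\to o$, since $2^d>d$. There is a counterexample in which $v$ takes $2^d$ values.
\item Anonymity with $d=2$: the atoms $\epsilon\an q$ and $q\an p$ entail $p\an q$. The introduction gives a counterexample with three values.
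\end{enumerate}
In case (i), the two relations agree by \Cref{easy}.
\qed\end{proof}

\section{Conclusion and future work}\label{sec conc}

The main contributions are the following.
\begin{enumerate}[label=$\bullet$]
\item A classification of the implication problems for all combinations of the six standard atoms over every fixed number $d\geq2$ of values, including the exact list of combinations for which the bound makes no difference.
\item Two gaps between the Boolean and the three-valued setting that need no complexity assumption: anonymity atoms drop from EXPTIME-complete to P, and anonymity with independence drops from coNEXPTIME-complete to P.
\item A finite axiomatization of Boolean exclusion atoms with repetitions.
\item A complete calculus for Boolean anonymity atoms, and a proof that they have no $k$-ary axiomatization.
\end{enumerate}

Our reductions use long atoms, so it is natural to ask for the corresponding classification at bounded arity. The lower bound for conditional independence uses atoms with overlapping sides, and we have not treated the subclass in which the three sequences are pairwise disjoint. Finally, \Cref{exc compl} is specific to two values, and we leave the axiomatization of exclusion atoms over $d\geq3$ values open.

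\end{document}
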